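\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{remark}{\bf Remark}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{problem}{\bf Problem}
\newtheorem{thm}{\bf Theorem}
\newcommand{\col}{\textnormal{col}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\begin{document}
\title{Pursuit-evasion differential game among moving obstacles: safety, exact capture and speed thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pursuer among moving obstacles has to stay safe and still catch the evader. A recent safe reinforcement learning design guarantees safety for one obstacle under a Gram matrix condition, but only bounds the pursuit error. This paper drives the position and velocity errors to zero and removes the Gram condition. The pursuer is a fully actuated second-order system with speed limit $V$, unconstrained input, and a matched disturbance of unknown size. The obstacles have unknown velocities of norm at most $\eta$. The evader has asymptotic speed at most $\bar v_e$ and eventually keeps a known clearance from the obstacles. For one translating obstacle of any shape with connected free space, safe capture is achieved if $V>\bar v_e+2\eta$. For any number of independently moving balls separated by a known gap, it is achieved if in addition $V>\frac{12}{7}(\bar v_e+\eta)$. If $V<\bar v_e+2\eta$ and the clearance is small, a single ball defeats every controller. Hence, when $\bar v_e\le 2\eta/5$, the threshold is exactly $\bar v_e+2\eta$ for every number of balls. The nominal policy may be learned online and need not converge.
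\end{abstract}

\section{Introduction}
Pursuit-evasion (PE) games model interception, escort and tracking tasks, in which the pursuer must succeed against every admissible action of the evader \cite{isaacs}. Moving obstacles add two difficulties. They may run into the pursuer, and they may keep themselves between the pursuer and the evader.

The first difficulty is commonly handled by control barrier functions (CBFs) \cite{ames}, including for obstacles of unknown velocity \cite{kim}. In reinforcement learning (RL), a safeguard term built from a barrier gradient keeps the system safe while the policy is being learned \cite{cohen}. Recent closed-form designs treat conflicting hard and soft constraints \cite{mehdifar}, or add a tangential excitation to reduce trapping \cite{shangguan}.

The closest work is that of Wang, Zhang, Xu, Wang and Guay \cite{wang}. Their Problem~1 asks for a controller that respects a moving-obstacle constraint and a velocity constraint, and drives the PE error to zero despite disturbances. They combine RL, sliding mode control (SMC) and a safeguard term. Their Theorem~2 gives safety if the state remains in a compact set and the Gram matrix of the two constraint directions is positive definite where both constraints are active. Their Theorem~3 gives uniform ultimate boundedness of the error. Convergence to zero is not proved. Moreover, the Gram condition fails for a ball and a speed limit (Remark~\ref{rm:gram}).

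The second difficulty has been studied mainly in navigation and differential games. Boundary following reaches a fixed goal among static obstacles \cite{lumelsky}, and uncertain second-order robots in static scenes are treated in \cite{verginis,kdf}. Matveev, Hoy and Savkin \cite{matveev} give sufficient conditions for a velocity-controlled robot to advance in a prescribed direction among moving obstacles. PE games are analyzed geometrically for static obstacles in \cite{oyler}, and by Hamilton--Jacobi methods for dynamic environments in \cite{fisac}. We are not aware of an earlier sharp speed condition for capture when arbitrarily many obstacles may cooperate with the evader.

In this paper, we solve Problem~1 of \cite{wang} for a speed-limited pursuer in two kinds of scenes: one translating obstacle with connected free space, or any number of separated balls. The learned policy proposes a target trajectory. A virtual point, called the guide, follows the target around the obstacles, and a safeguard term ties the pursuer to the guide.

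Our contributions are the following. Here $V$, $\eta$ and $\bar v_e$ bound the speed of the pursuer, the speed of the obstacles and the asymptotic speed of the evader.
\begin{enumerate}
\item Compared with \cite[Theorem~2]{wang}, safety holds with a fixed margin whenever $V>\eta$ (Theorem~\ref{thm:safe}). No Gram condition, compactness hypothesis or stabilizing nominal policy is needed.
\item Compared with \cite[Theorem~3]{wang}, the PE error converges to zero if the evader eventually keeps a known clearance from the obstacles (Theorem~\ref{thm:capture}). The condition is $V>\bar v_e+2\eta$ for one obstacle, and $V>\max\{\bar v_e+2\eta,\frac{12}{7}(\bar v_e+\eta)\}$ for balls. It does not depend on the number of balls, their radii, the gaps or the dimension.
\item Below $\bar v_e+2\eta$, one ball defeats every controller when the clearance is small (Theorem~\ref{thm:sharp}). The threshold is therefore exact for one ball, and for every number of balls if $\bar v_e\le2\eta/5$. An example with infinitely many discs shows that some restriction on $\bar v_e/\eta$ is necessary.
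\end{enumerate}
Our constraints are geometric, whereas \cite{wang} allows general constraint functions, and our safeguard term differs from theirs. We make no claim about optimality or about convergence of the network weights.

\emph{\textbf{Notations:}} The Euclidean norm is $\nm{\cdot}$, the distance from a point to a set is $\dist$, and $\angle(x,y)\in[0,\pi]$ is the angle between nonzero vectors. All signals are measurable. Relations involving derivatives of Lipschitz functions hold almost everywhere.

\section{Preliminaries and problem formulation}
\subsection{Saturated chase law}
Fix $\delta,V_1>0$. Let $\Pi$ be the projection onto the ball $\{\nm{v}\le V_1\}$, and let $\chi(y)=\min\{1,\nm{y}/\delta\}$. For $W\ge V_1$ define
\begin{equation}\label{eq:Phi}
\Phi_W(y,v)=(1-\chi(y))\Pi(v)+\frac{Wy}{\max\{\nm{y},\delta\}}.
\end{equation}
This map is globally Lipschitz and $\nm{\Phi_W}\le W$. For $\nm{y}\ge\delta$ it is the pure pursuit velocity $Wy/\nm{y}$. If $\nm{v}\le V_1$, then
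\begin{equation}\label{eq:Phi2}
v-\Phi_W(y,v)=\chi(y)\big(v-Wy/\nm{y}\big),
\end{equation}
where the right side is read as $0$ at $y=0$.

\subsection{Pursuit-evasion differential game}
Let $n\ge2$. The pursuer has state $z_p=\col(x_p,v_p)\in\mathbb R^{2n}$ and dynamics
\begin{equation}\label{eq:sys}
\dot x_p=v_p,\qquad \dot v_p=f(z_p)+g(z_p)(u_p+d),
\end{equation}
where $f,g$ are locally Lipschitz and $g(z_p)$ has rank $n$. For a bounded smooth obstacle that may be located anywhere, the relative degree assumption of \cite{wang} already forces this rank, because every direction is normal to the obstacle at some point.

The evader has state $z_e=\col(x_e,v_e)$, where $\dot x_e=v_e$ and $v_e$ is locally Lipschitz in time. Its dynamics are otherwise arbitrary. The PE error is $\xi=z_p-z_e$, and $\mathcal O(t)$ is the set occupied by the obstacles. The constants $V,\eta,\delta>0$ and $\bar v_e\ge0$ are known, and $\delta$ may be arbitrarily small.

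\begin{assumption}\label{as:p}
The disturbance $d$ is locally bounded, $\nm{v_p(0)}<V$, and $\dist(x_p(0),\mathcal O(0))\ge10\delta$.
\end{assumption}

\begin{assumption}\label{as:o}
One of the following cases holds.

(R) $\mathcal O(t)=x_o(t)+O$, where $O$ is a known closed set and $x_o$ is $\eta$-Lipschitz. Any two points of $F=\{y:\dist(y,O)\ge2\delta\}$ are joined in $F$ by a path of finite length.

(B) $\mathcal O(t)$ is a finite or countable union of closed balls with known radii $r_j$ and $\eta$-Lipschitz centers $x_{o,j}$. At all times, any two balls are at least $10\delta$ apart.
\end{assumption}

\begin{assumption}\label{as:e}
The evader satisfies
\[
\limsup_{t\to\infty}\nm{v_e(t)}\le\bar v_e,\quad
\liminf_{t\to\infty}\dist(x_e(t),\mathcal O(t))\ge10\delta .
\]
\end{assumption}

Some condition of the last kind is needed, since a safe pursuer cannot converge to an evader that stays inside an obstacle. We do not assume that positions are bounded or that the evader's input has finite energy.

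\begin{problem}\label{pro}
Under Assumptions~\ref{as:p} and \ref{as:o}, design a causal control $u_p$ from $z_p$, $z_e$ and the obstacle positions such that

(S) $x_p(t)\notin\mathcal O(t)$ and $\nm{v_p(t)}\le V$ for all $t\ge0$, against every evader;

(C) $\xi(t)\to0$ against every evader satisfying Assumption~\ref{as:e}.
\end{problem}

Property (S) also enforces any velocity constraint that is satisfied on $\{\nm{v_p}\le V\}$.

\section{Solutions for safety-aware PE game}
We keep the three-term structure of \cite{wang},
\begin{equation}\label{eq:up}
u_p=u_n+u_r+u_s .
\end{equation}
The learned term $u_n$ and the robust term $u_r$ may be any locally bounded signals, for instance the actor and SMC terms of \cite{wang}. Throughout the design, $V>\eta$, and $V_1$ in \eqref{eq:Phi} satisfies
\begin{equation}\label{eq:V1}
\max\{\eta,\nm{v_p(0)}\}<V_1<V .
\end{equation}

\subsection{Design of the target $x_a$}
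Let the learned policy drive the undisturbed model
\[
\dot x_n=v_n,\quad \dot v_n=f(z_n)+g(z_n)u_n,\quad z_n(0)=z_p(0),
\]
where $z_n=\col(x_n,v_n)$. Choose a continuous envelope $E(t)>0$ with $E(0)>\nm{\xi(0)}$ and $E(t)\to0$. Let $T_L\le\infty$ be the first time at which $\nm{z_n-z_e}=E$.

Up to $T_L$, put $x_a=x_n$. If $T_L<\infty$, the learned trajectory has missed its envelope and is phased out. On $[T_L,T_L+1]$, let $x_a-x_e$ be the cubic that matches the value and derivative at $T_L$ and vanishes with its derivative at $T_L+1$. Afterwards put $x_a=x_e$.

In either case $v_a=\dot x_a$ is locally Lipschitz, and $z_a=\col(x_a,v_a)$ satisfies
\begin{equation}\label{eq:target}
z_a(0)=z_p(0),\qquad z_a(t)-z_e(t)\to0 .
\end{equation}
The target may cross obstacles and exceed the speed limit.

\subsection{Design of the guide $q$}
The guide starts at $q(0)=x_p(0)$. Write $\ell=\nm{x_a-q}$. We say that the guide \emph{chases} when
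\begin{equation}\label{eq:chase}
\dot q=\Phi_{V_1}(x_a-q,v_a).
\end{equation}
As in \cite{lumelsky}, direct motion alternates with detours. Whenever one motion ends, the guide makes a \emph{decision} by applying the first rule below whose condition holds.

\emph{Case (R).} The first decision is made at $t=0$.
\begin{itemize}
\item[R1.] If $\dist(x_a,\mathcal O)<4\delta$, keep $q-x_o$ constant for one time unit.
\item[R2.] If $\ell\le\delta$, chase until $\ell=2\delta$ or $\dist(q,\mathcal O)=2\delta$.
\item[R3.] Otherwise, freeze the current value of $x_a-x_o$. Move $q-x_o$ to it along a shortest path in $F$, at speed $V_1-\eta$.
\end{itemize}
A shortest path exists because $F$ is closed.

\emph{Case (B).} The obstacle velocities are unknown, so we use virtual balls of radii $R_j=r_j+3\delta$, whose centers obey
\begin{equation}\label{eq:filter}
\dot{\hat x}_j=\nu_j:=\frac{\eta}{\delta}(x_{o,j}-\hat x_j),\qquad \hat x_j(0)=x_{o,j}(0).
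\end{equation}
The norm $\nm{x_{o,j}-\hat x_j}$ cannot increase while it is at least $\delta$. Hence
\begin{equation}\label{eq:filter2}
\nm{x_{o,j}-\hat x_j}\le\delta,\qquad \nm{\nu_j}\le\eta ,
\end{equation}
and the virtual balls stay at least $2\delta$ apart.

The guide first chases until it touches a virtual sphere. At every decision it lies on exactly one such sphere, whose index we drop. Put $\lambda=\eta/(2V_1)$ and
\begin{equation}\label{eq:weo}
w=\frac{q-\hat x}{\nm{q-\hat x}},\quad e=\frac{x_a-q}{\ell},\quad o=\frac{\hat x-\lambda q}{1-\lambda}.
\end{equation}
Fix a constant $c\in(\eta/V_1,1)$.
\begin{itemize}
\item[B1.] If $\nm{x_a-\hat x}\le R+\delta$, keep $q-\hat x$ constant for one time unit.
\item[B2.] If $e^\top w\ge c$, chase until the next contact with a virtual sphere.
\item[B3.] Otherwise, freeze $m=(x_a-o)/\nm{x_a-o}$. Stay on the sphere and turn $w$ towards $m$ along a shortest great-circle arc, with $\nm{\dot q}=V_1$. Stop as soon as $w=m$, or $e^\top w=c$, or $\nm{x_a-\hat x}=R+\delta$.
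\end{itemize}
In B3, if $\tau$ is the unit tangent of the arc, then $R\dot w=\varsigma\tau$, where $\varsigma$ is the positive root of $\nm{\nu+\varsigma\tau}=V_1$. This root is smooth in $(\nu,\tau)$ and is at least $V_1-\eta$. So the motion is well defined and ends in finite time. Ties between shortest paths or arcs are broken arbitrarily.

\begin{lemma}\label{lm:guide}
Under Assumptions~\ref{as:p} and \ref{as:o}, the guide is defined for all $t\ge0$ and makes finitely many decisions in each bounded interval. Moreover, $\nm{\dot q}\le V_1$ and $\dist(q(t),\mathcal O(t))\ge2\delta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:safe}.
\end{proof}

\subsection{Design of the safeguard control $u_s$}
Let $V_2=(V+V_1)/2$, $\psi(t)=(V_2-V_1)\exp(-t)$ and $K>0$. Define
\begin{equation}\label{eq:us}
\sigma=\frac{v_p-\Phi_{V_2}(q-x_p,v_a)}{\psi(t)},\qquad
u_s=-\frac{Kg^\top(z_p)\sigma}{1-\nm{\sigma}^2}.
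\end{equation}
This is a barrier-gradient term for the single constraint $\nm{\sigma}<1$. It is a funnel controller \cite{ilchmann} with a vanishing funnel, as in \cite{lee}. Funnel control was used to follow a geometric plan in \cite{kdf}.

The next theorem shows that the guide and the safeguard together guarantee (S).

\begin{thm}\label{thm:safe}
Suppose Assumptions~\ref{as:p} and \ref{as:o} hold and $V>\eta$. For every evader and all locally bounded $u_n,u_r$, the system \eqref{eq:sys} with the control \eqref{eq:up}, \eqref{eq:us} has a unique solution on $[0,\infty)$. The input is locally bounded, and for all $t\ge0$,
\[
\dist(x_p,\mathcal O)\ge\delta,\qquad \nm{v_p}<V,\qquad \nm{\sigma}<1 .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:safe}.
\end{proof}

\begin{remark}\label{rm:gram}
For a ball and a speed limit, the constraint directions in \cite[Theorem~2]{wang} are multiples of $(x_p-x_o)^\top g$ and $v_p^\top g$. They are dependent when the pursuer heads straight at the ball at full speed, so their Gram matrix is singular. Here the guide resolves the conflict between the constraints.
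\end{remark}

\begin{remark}
Safety is impossible if $V<\eta$. The center of a ball can repeatedly run to the current position of the pursuer, and each run multiplies their distance by at most $V/\eta$.
\end{remark}

\section{Safe capture for safety-aware PE game}
\subsection{Effect on the learned policy}
The safeguard does not act while the learned policy behaves well and the disturbance is rejected.

\begin{proposition}
In the setting of Theorem~\ref{thm:safe}, let $T\le T_L$. Suppose that $u_r+d=0$, $\nm{v_n}\le V_1$ and $\dist(x_n,\mathcal O)>5\delta$ on $[0,T)$. Then $z_p=z_n$ and $u_s=0$ on $[0,T)$.
\end{proposition}
\begin{proof}
The guide starts by chasing, and $q=x_n$ solves \eqref{eq:chase} without meeting a stopping condition. Then $z_p=z_n$ solves the closed loop with $\sigma=0$. Both solutions are unique.
\end{proof}

\subsection{Stability analysis}
Define the continuous increasing functions
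\[
V_R(v)=v+2\eta,\qquad V_B(v)=\max\{v+2\eta,\tfrac{12}{7}(v+\eta)\}.
\]
Let $V_*=V_R$ in case (R) and $V_*=V_B$ in case (B). When $V>V_*(\bar v_e)$, choose $V_1$ satisfying \eqref{eq:V1} and $V_1>V_*(\bar v_e)$. Let $\bar v>\bar v_e$ solve $V_*(\bar v)=V_1$. In case (B), put
\begin{equation}\label{eq:tune}
\Lambda=\frac{V_1}{\bar v+\eta}\ge\frac{12}{7},\qquad c=\sqrt{1-\Lambda^{-2}} .
\end{equation}
This $c$ is allowed, since $c>1/2>\eta/V_1$.

The difficulty in case (B) is that a ball carries the guide away from the target during a detour, after which another ball may take over. We show that every complete detour nevertheless reduces $\ell$. Two lemmas are needed.

The first compares the speeds of the guide and the target as seen from the point $o$ in \eqref{eq:weo}. In the limiting case $V_1=2\eta$, this point is the center of the Apollonius sphere of the guide and the ball center; see \cite{isaacs,dorothy} for that construction. The motion of a faster player along a circle around a slower one goes back to \cite{isaacs,hagedorn}.

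\begin{lemma}\label{lm:speed}
Let $\bar v>0$ and $\bar v+2\eta\le V_1\le3\bar v+2\eta$. Let $\lambda=\eta/(2V_1)$ and $\Lambda=V_1/(\bar v+\eta)$. If $\nm{v}=V_1$ and $\nm{\nu}\le\eta$, then
\[
\nm{\nu-\lambda v}+(1-\lambda)\bar v\le\nm{v-\nu}/\Lambda .
\]
\end{lemma}

The second concerns the involute function known from the ``lady in the lake'' game \cite{basar}. For $\rho\ge1$, $\nm{w}=1$ and $\nm{\zeta}\ge1$, let
\begin{align*}
G(\rho)&=\sqrt{\rho^2-1}-\arccos(1/\rho),\\
P(w,\zeta)&=\angle(w,\zeta)+G(\nm{\zeta}).
\end{align*}
Then $G(1)=0$ and $G'(\rho)=\sqrt{1-\rho^{-2}}$, so $P\ge0$.

\begin{lemma}\label{lm:lake}
Let $\nm{w}=1$ and $\Lambda\ge12/7$.

(a) Along every Lipschitz path in $\{\nm{\zeta}\ge1\}$, one has $\frac{d}{dt}P(w,\zeta(t))\le\nm{\dot\zeta}$.

(b) For all $\nm{\zeta}\ge1$, one has $P(w,\zeta)\le G(\Lambda)+\nm{\zeta-\Lambda w}$.

(c) Equality holds in (b) if $\zeta=\Lambda w+le$ with $l\ge0$, $\nm{e}=1$ and $e^\top w=\sqrt{1-\Lambda^{-2}}$.
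\end{lemma}

Both lemmas are proved in Appendix~\ref{app:capture}. Our main result follows.

\begin{thm}\label{thm:capture}
Suppose Assumptions~\ref{as:p}--\ref{as:e} hold, and
\begin{align*}
V&>\bar v_e+2\eta &&\text{in case (R)},\\
V&>\max\{\bar v_e+2\eta,\tfrac{12}{7}(\bar v_e+\eta)\} &&\text{in case (B)}.
\end{align*}
Choose $V_1$ and $c$ as above. Then, for all locally bounded $u_n$ and $u_r$, the control \eqref{eq:up}, \eqref{eq:us} solves Problem~\ref{pro}. That is, the conclusions of Theorem~\ref{thm:safe} hold and
\[
\lim_{t\to\infty}\xi(t)=0 .
\]
The convergence is exponential if $E$ decays exponentially. If $z_e$, $\dot v_e$, $d$, $u_n$ and $u_r$ are bounded on $[0,\infty)$, then so are $z_p$ and $u_p$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:capture}.
\end{proof}

\subsection{Sharpness of the speed condition}
Let $d=0$. A \emph{safe strategy} is any causal map from the paths of the evader and the obstacles to a pursuer path that satisfies (S). Causal means that the pursuer's path on $[0,t]$ depends only on the other paths on $[0,t]$. No bound on the pursuer's acceleration is imposed.

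\begin{thm}\label{thm:sharp}
In each situation below there are $\delta>0$ and initial positions, with the clearance required in Assumption~\ref{as:p}, such that the following holds. Against every safe strategy, some motion satisfying Assumptions~\ref{as:o} and \ref{as:e}, with $\dot v_e$ bounded, gives $\inf_{t\ge0}\nm{x_p-x_e}>0$.

(a) $V<\bar v_e+2\eta$, and the obstacle is one ball of any given radius. If $\bar v_e\le\eta$, the same holds for any given positive number of balls.

(b) $n=2$, $V<\frac{\sqrt5}{2}\bar v_e$, and the obstacles are infinitely many equal discs.
\end{thm}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\begin{remark}
Call the \emph{threshold} the infimum of the speed limits for which Problem~\ref{pro} is solvable for every $\delta$ and every admissible initial state. For one ball it equals $\bar v_e+2\eta$. Since $V_B(v)=v+2\eta$ for $v\le2\eta/5$, it has the same value for every number of balls when $\bar v_e\le2\eta/5$. For faster evaders, the two theorems determine it within a factor $12/7$. By part (b), it exceeds $\bar v_e+2\eta$ for infinitely many discs when $\bar v_e\ge17\eta$.
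\end{remark}

\begin{remark}
In \cite{wang} the evader is bounded and $u_e\in L_2$. If $\dot v_e=u_e$, then
\[
\nm{x_e(t+T)-x_e(t)-Tv_e(t)}\le T^{3/2}\nm{u_e}_{L_2[t,\infty)} .
\]
Letting $t\to\infty$ and then $T\to\infty$ gives $v_e\to0$. For such evaders the threshold is $2\eta$ for every number of balls, because the evader in Theorem~\ref{thm:sharp}(a) is at rest when $\bar v_e=0$. Capture thus needs twice the speed that safety needs.
\end{remark}

\section{Example}
We apply the results analytically to the planar robot in \cite[Section~V]{wang}. There $g=I$, the pursuer starts at rest, the obstacle is a disc of radius $5$, and the velocity constraint is $v_{p,1}\ge-20$.

At $v_p=\col(-20,0)$ and $x_p-x_o=\col(y,0)$, the barrier function $\phi_{x,1}$ of that example is a positive multiple of
\[
49.75y^2-40y-1250-\eta^2 .
\]
It vanishes at some $y>5$. Both constraints are active there and both constraint directions are parallel to $[1,0]$. So the Gram condition fails in that example.

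Our theorems apply with $V=20$. Safety holds for every $\eta<20$. Suppose the evader satisfies Assumption~\ref{as:e}. For $\eta=5$, capture holds if $\bar v_e<10$ with one disc, and if $\bar v_e<20/3$ with any number of separated discs. For $\eta=9$, both conditions become $\bar v_e<2$. Under the constraint $\nm{v_p}\le20$, the constants $10$ and $2$ cannot be increased.

\section{Conclusion}
This paper gave a controller that combines safety with convergence of the PE error to zero, for a fully actuated, speed-limited pursuer facing one translating obstacle or many separated balls. The speed threshold is $\bar v_e+2\eta$ for one ball, and for any number of balls if $\bar v_e\le2\eta/5$. The case $V=\bar v_e+2\eta$, the exact threshold for many balls and a faster evader, and input constraints remain open.

\appendices
\section{Proof of Theorem~\ref{thm:safe}}\label{app:safe}
\begin{proof}[Proof of Lemma~\ref{lm:guide}]
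Every rule gives $\nm{\dot q}\le V_1$.

\textbf{Case (R):} A chase starts with $\ell\le\delta$ and $\dist(q,\mathcal O)\ge3\delta$, and all rules keep $q-x_o\in F$. A chase ends only after one of these two quantities has changed by at least $\delta$, and both are Lipschitz on bounded intervals. Rule R1 lasts one time unit, and R3 lasts at least $\delta/(V_1-\eta)$. Hence decisions do not accumulate.

\textbf{Case (B):} By the gap and speed bounds, only finitely many virtual balls can meet the guide in a bounded interval. We use two facts. They hold when $q$ is on a virtual sphere and $\nm{x_a-\hat x}\ge R+\delta$, so that $\ell\ge\delta$.

First, the chase law gives
\[
\tfrac{d}{dt}\nm{q-\hat x}=V_1e^\top w-\nu^\top w .
\]
This is positive if $e^\top w\ge c$, so a chase started by B2 leaves the sphere. At the end of a chase it is nonpositive, so there $e^\top w\le\eta/V_1<c$.

Second, $\hat x-o=\frac{\lambda R}{1-\lambda}w$ has norm less than $R$, so $x_a\ne o$. Suppose $x_a-o$ is a positive multiple of $w$. Then $x_a-\hat x=\theta w$ with $\theta>-R$ and $|\theta|>R$. Thus $\theta>R$ and $e=w$.

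It follows that every motion has positive duration and that $q$ never enters the interior of a virtual ball. By \eqref{eq:filter2}, $\dist(q,\mathcal O)\ge2\delta$.

Suppose that decision times $t_k$ increase to $t^*<\infty$. For large $k$, rule B1 is not used, and all decisions occur on the same sphere because of the gaps. So the two facts apply at $t_k$ and in the limit. The vectors $w$, $e$ and $x_a-o$ converge as $t\uparrow t^*$.

During each late chase, $e^\top w$ falls by at least $c-\eta/V_1$. Hence there are finitely many chases, and all late decisions use B3. Each late arc must then end with $w=m$, since any other ending is followed by B1 or B2. In the limit, $x_a-o$ is a positive multiple of $w$, so $e=w$. This contradicts $e^\top w<c<1$ at all late $t_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
By \eqref{eq:V1} and \eqref{eq:target}, $\sigma(0)=0$. On the domain $\{(t,z_p):\nm{\sigma}<1\}$, the closed loop is locally Lipschitz in $z_p$ and locally bounded. It therefore has a unique maximal solution, defined on some $[0,T_m)$.

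On this interval, $\nm{v_p}<V_2+\psi(0)=V$. Whenever $\nm{q-x_p}\ge\delta$, equation \eqref{eq:Phi} gives
\[
\tfrac{d}{dt}\nm{q-x_p}\le V_1-V_2+\psi\le0 .
\]
Hence $\nm{q-x_p}\le\delta$, and Lemma~\ref{lm:guide} gives $\dist(x_p,\mathcal O)\ge\delta$.

Since $\dot\psi=-\psi$, we have
\begin{align*}
\psi\dot\sigma&=\Delta-\frac{Kgg^\top\sigma}{1-\nm{\sigma}^2},\\
\Delta&=f+g(u_n+u_r+d)-\tfrac{d}{dt}\Phi_{V_2}(q-x_p,v_a)+\psi\sigma .
\end{align*}
Let $T\le T_m$ be finite. On $[0,T)$ the state $z_p$ is bounded, and so are $\dot q$ and $\dot v_a$. Thus $\nm{\Delta}\le M$ and $gg^\top\succeq g_0I$ for some $M,g_0>0$. Therefore
\[
\frac{\psi}{2}\frac{d}{dt}\nm{\sigma}^2\le M-\frac{Kg_0\nm{\sigma}^2}{1-\nm{\sigma}^2},
\]
which together with $\sigma(0)=0$ yields
\begin{equation}\label{eq:sigma}
\nm{\sigma}^2\le\frac{M}{M+Kg_0}<1\quad\text{on }[0,T).
\end{equation}
The solution stays in a compact subset of the domain on $[0,T)$. Hence $T_m=\infty$, and $u_s$ is locally bounded.
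\end{proof}

\section{Proof of Theorem~\ref{thm:capture}}\label{app:capture}
\begin{proof}[Proof of Lemma~\ref{lm:speed}]
Scale all velocities so that $V_1=1$. Then $\lambda=\eta/2$ and $2\eta<1$. Put $X=\nm{\nu-\lambda v}$ and $A=\lambda(1-\lambda)(1-2\eta)>0$. Expanding the squares gives
\[
\lambda\nm{v-\nu}^2=X^2+(1-\lambda)(\lambda-\nm{\nu}^2)\ge X^2+A .
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
\big(X+(1-\lambda)\bar v\big)^2&\le(X^2+A)\Big(1+\frac{(1-\lambda)^2\bar v^2}{A}\Big)\\
&\le\nm{v-\nu}^2\Big(\lambda+\frac{(1-\lambda)\bar v^2}{1-2\eta}\Big).
\end{align*}
The last factor is at most $(\bar v+\eta)^2=\Lambda^{-2}$, because
\begin{multline*}
(1-2\eta)\big((\bar v+\eta)^2-\lambda\big)-(1-\lambda)\bar v^2\\
=\lambda(1-\bar v-2\eta)(3\bar v+2\eta-1),
\end{multline*}
and the right side is nonnegative by hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:lake}]
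Write $\rho=\nm{\zeta}$ and $\vartheta=\angle(w,\zeta)$.

(a) Let $\omega$ be the speed of $\zeta/\rho$. Then $|\dot\vartheta|\le\omega$ and $\nm{\dot\zeta}^2=\dot\rho^2+\rho^2\omega^2$. Since $\rho^{-2}+G'(\rho)^2=1$, the Cauchy--Schwarz inequality gives $\omega+G'(\rho)\dot\rho\le\nm{\dot\zeta}$.

(b) Fix $\rho$ and put $\vartheta_0=\arccos(1/\Lambda)+\arccos(1/\rho)$. Suppose first that $\vartheta\le\vartheta_0$. Then some unit vector $b$ has $\angle(b,w)\le\arccos(1/\Lambda)$ and $\angle(b,\zeta)\le\arccos(1/\rho)$. The segment from $\Lambda w$ to $\zeta$ lies in the half-space $\{y:b^\top y\ge1\}$. The claim follows from (a) and $P(w,\Lambda w)=G(\Lambda)$.

For $\vartheta\in[\vartheta_0,\pi]$, put
\[
l(\vartheta)=\nm{\zeta-\Lambda w}=(\rho^2+\Lambda^2-2\Lambda\rho\cos\vartheta)^{1/2}.
\]
On this interval $\rho\cos\vartheta\le1$ and $\Lambda\cos\vartheta\le1$, so
\[
l''=-\Lambda\rho\,(\Lambda-\rho\cos\vartheta)(\rho-\Lambda\cos\vartheta)/l^3\le0 .
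\]
Thus $H(\vartheta)=G(\Lambda)+l(\vartheta)-\vartheta-G(\rho)$ is concave there. We have just shown that $H(\vartheta_0)\ge0$. Also $\rho-G(\rho)\ge1$, and
\[
G(\Lambda)\ge\tfrac{\sqrt{95}}{7}-\arccos\tfrac{7}{12}>1.39-0.95=0.44 .
\]
Hence $H(\pi)\ge0.44+\frac{12}{7}+1-\pi>0$, and $H\ge0$ on $[\vartheta_0,\pi]$.

(c) The line through $\Lambda w$ with direction $e$ touches the unit sphere at $\Lambda w-\sqrt{\Lambda^2-1}\,e$. Therefore
\begin{align*}
l&=\sqrt{\rho^2-1}-\sqrt{\Lambda^2-1},\\
\vartheta&=\arccos(1/\rho)-\arccos(1/\Lambda).
\end{align*}
These give $\vartheta+G(\rho)=G(\Lambda)+l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capture}]
By Assumption~\ref{as:e} and \eqref{eq:target}, there are $\epsilon>0$ and $t_0$ such that
\begin{equation}\label{eq:late}
\nm{v_a}\le\bar v-\epsilon,\quad \dist(x_a,\mathcal O)>5\delta\quad\text{for }t\ge t_0 .
\end{equation}
In case (B) this gives $\nm{x_a-\hat x_j}>R_j+\delta$ for all $j$. So R1 and B1 are not chosen after $t_0$. While the guide chases after $t_0$, equation \eqref{eq:Phi2} gives
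\begin{equation}\label{eq:ell}
\dot\ell\le-\epsilon\min\{1,\ell/\delta\}.
\end{equation}
We first show that the guide chases forever from some time on. All other motions have finite duration, so it suffices to show that there are finitely many decisions.

\textbf{Case (R):} A chase that starts after $t_0$ keeps $\ell\le\delta$ by \eqref{eq:ell}. It thus keeps $\dist(q,\mathcal O)>4\delta$ and never ends.

Suppose instead that R3 is used twice in a row after $t_0$, with path lengths $L$ and $L'$. During the first motion, $x_a-x_o$ traces a path in $F$ that joins the endpoints of the second. Hence
\[
L'\le\frac{\bar v-\epsilon+\eta}{V_1-\eta}L=\frac{\bar v+\eta-\epsilon}{\bar v+\eta}L .
\]
Every path in R3 is longer than $\delta$, so R3 can be repeated only finitely often.

\textbf{Case (B):} Consider an arc of B3 that starts at a time $t'\ge t_0$. Put
\[
a=\frac{R}{(1-\lambda)\Lambda},\qquad \zeta=\frac{x_a-o}{a}.
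\]
Since $q-o=a\Lambda w$, we have
\begin{equation}\label{eq:zeta}
\zeta=\Lambda w+(\ell/a)\,e .
\end{equation}
From $\nm{x_a-\hat x}>R$ and $\nm{\hat x-o}=\lambda R/(1-\lambda)$ we obtain
\[
\nm{\zeta}>(1-2\lambda)\Lambda=\frac{V_1-\eta}{\bar v+\eta}\ge1 .
\]
The speed $V_1=V_B(\bar v)$ lies between $\bar v+2\eta$ and $3\bar v+2\eta$. So Lemma~\ref{lm:speed} applies with $v=\dot q$. Using $\dot q-\nu=R\dot w$, it gives
\[
a\nm{\dot\zeta}\le\bar v-\epsilon+\frac{\nm{\nu-\lambda\dot q}}{1-\lambda}\le a\nm{\dot w}-\epsilon .
\]

By the triangle inequality for angles,
\[
P(w,\zeta)\le\angle(w,m)+P(m,\zeta),
\]
with equality at $t'$. Along the arc, $\angle(w,m)$ decreases at the rate $\nm{\dot w}$. By Lemma~\ref{lm:lake}(a), the derivative of the right side is at most $-\nm{\dot w}+\nm{\dot\zeta}\le-\epsilon/a$. Writing $P(t)=P(w(t),\zeta(t))$, we get
\begin{equation}\label{eq:P}
aP(t)\le aP(t')-\epsilon(t-t').
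\end{equation}

Call a \emph{detour} a maximal sequence of consecutive arcs that all start after $t_0$. Its arcs lie on one sphere, so \eqref{eq:P} extends over the whole detour. Because $P\ge0$, a detour that starts at $t'$ ends at a finite time $t''$. It is followed by B2, so $e^\top w=c$ at $t''$. By \eqref{eq:zeta} and Lemma~\ref{lm:lake}(b),(c),
\[
aP(t')\le aG(\Lambda)+\ell(t'),\qquad aP(t'')=aG(\Lambda)+\ell(t'').
\]
Together with \eqref{eq:P}, this yields
\begin{equation}\label{eq:progress}
\ell(t'')\le\ell(t')-\epsilon(t''-t').
\end{equation}

Now consider a chase that starts at $t'\ge t_0$ and ends at $t''$. It ends on a virtual sphere, so $\ell(t'')>\delta$. By \eqref{eq:ell}, $\ell>\delta$ throughout, and \eqref{eq:progress} holds for this chase too.

Let $t_1$ be the first decision time after $t_0$, if there is one. Summing \eqref{eq:progress} shows that no decision occurs after $t_1+\ell(t_1)/\epsilon$. By Lemma~\ref{lm:guide}, there are finitely many decisions.

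\textbf{Conclusion:} In both cases \eqref{eq:ell} holds for all large $t$, so $\ell\to0$ exponentially. Put $y=x_a-x_p$. Since $\Phi_{V_2}$ is Lipschitz and $\nm{\sigma}<1$,
\[
\dot y=v_a-\Phi_{V_2}(y,v_a)+\mu,\qquad \nm{\mu}\le C\ell+\psi
\]
for a constant $C$. For $t\ge t_0$, equation \eqref{eq:Phi2} gives
\[
\tfrac{d}{dt}\nm{y}\le-\epsilon\chi(y)+\nm{\mu},\qquad \nm{\dot y}\le2V_2\chi(y)+\nm{\mu}.
\]
The term $\mu$ decays exponentially. So $\nm{y}\le\delta$ from some time on, and then the first inequality is linear. Hence $y$ and $\dot y$ decay exponentially, that is, $z_p-z_a\to0$ exponentially. For large $t$, either $z_a=z_e$ or $\nm{z_a-z_e}\le E$. This proves the claims about $\xi$.

Finally, suppose that $z_e$, $\dot v_e$, $d$, $u_n$ and $u_r$ are bounded. Then $z_p$, $z_a$ and $\dot v_a$ are bounded. The constants $M$ and $g_0$ in \eqref{eq:sigma} can be chosen independently of $T$, so $u_p$ is bounded.
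\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
(a) The evader and the ball share the task of staying opposite the pursuer. Let $r$ be the radius. Since $V<\bar v_e+2\eta$, there is $\kappa>1$ with
\[
\kappa V\le D:=\bar v_e+(1+\kappa)\eta .
\]
Put $\alpha=\kappa\bar v_e/D$ and $\beta=\kappa\eta/D$. Then $\alpha V\le\bar v_e$, $\beta V\le\eta$ and $\alpha+(1+\kappa)\beta=\kappa$. Choose $h>0$ with $4hV\le r$ and $\kappa(r-2hV)>r$.

Start with $\nm{x_p-x_o}=2r$ and $x_e-x_o=-\kappa(x_p-x_o)$. Set $x_p(t)=x_p(0)$ for $t<0$, and define
\begin{align*}
\bar x(t)&=\frac1h\int_{t-2h}^{t-h}x_p(s)\,ds,\\
x_o(t)&=x_o(0)+\beta\big(\bar x(t)-x_p(0)\big),\\
x_e(t)&=x_e(0)-\alpha\big(\bar x(t)-x_p(0)\big).
\end{align*}
Because of the delay, these formulas and any causal strategy determine the play on successive intervals of length $h$. We have $\nm{\dot{\bar x}}\le V$, $\nm{\ddot{\bar x}}\le2V/h$ and $\nm{\bar x-x_p}\le2hV$. So the speed bounds hold and $\dot v_e$ is bounded.

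The relation $x_e-x_o=-\kappa(\bar x-x_o)$ holds for all $t$. Safety gives $\nm{\bar x-x_o}\ge r-2hV$. Therefore
\begin{align*}
\nm{x_e-x_o}&\ge\kappa(r-2hV)>r,\\
\nm{x_e-x_p}&\ge(1+\kappa)(r-2hV)-2hV\ge r .
\end{align*}
The clearance conditions hold with $10\delta=\min\{r,\kappa(r-2hV)-r\}$.

If $\bar v_e\le\eta$, place the remaining balls far out along the first axis, well separated, and move them in that direction at speed $\eta$. Neither the evader nor the first ball gains on them.

(b) Choose $\varepsilon\in(0,1/2)$ with $2V\le\bar v_e\sqrt{4+(1-2\varepsilon)^2}$, and put $L=3+\bar v_e/\eta$. The pursuer starts at the origin, and $x_e(t)=\col(L+\bar v_et,0)$. The discs have radius $1-\varepsilon$ and centers $\col(2i,2j+1+s_i(t))$ for $i,j\in\mathbb Z$. Here $s_i=0$ for even $i$, and for odd $i$,
\[
s_i(t)=\min\Big\{1,\max\Big\{0,\frac{\eta}{\bar v_e}(L+\bar v_et-2i-1)\Big\}\Big\}.
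\]
A column moves only after the evader is one unit past it. So Assumptions~\ref{as:o} and \ref{as:e} and the initial clearance hold with $10\delta=\varepsilon$. Once column $i$ has reached its final position, the line $x_1=2i$ can be met only within $\varepsilon$ of an integer height of the same parity as $i$.

For $i\ge0$, let $T_i\le\infty$ be the first time at which the pursuer meets this line. We claim that $T_i\ge2i/\bar v_e$. This is true for $i=0$. If it holds for $i$, then by the choice of $L$, columns $i$ and $i+1$ are in their final positions from time $T_i$ on. To go from one line to the next, the pursuer must cover at least $\sqrt{4+(1-2\varepsilon)^2}$. Hence $T_{i+1}\ge T_i+2/\bar v_e$, which proves the claim.

It follows that $x_{p,1}(t)\le\bar v_et+2$. Thus $\nm{x_p-x_e}\ge L-2>1$ for all $t$. \hfill$\square$

\end{document}
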